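# Exact Rates of Learning in Infinite-Horizon Inventory Competition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $n$ firms that replenish inventory repeatedly, with fixed fractions of each firm's unmet demand moving to its rivals. Zeinalzadeh, Alptekinoğlu and Arslan proved that two firms converge almost surely to equilibrium when each orders up to a sample quantile of its own past total demands. We determine the speed of this convergence for any number of firms, assuming iid demand whose density is positive and satisfies a continuity condition. Let $\kappa$ be the largest real part of an eigenvalue of the best-response Jacobian at equilibrium. Almost surely, the error has exact decay exponent $\min\{1/2,1-\kappa\}$, in the limsup sense. For $\kappa<1/2$ we prove a central limit theorem. Under a Hölder condition we also obtain a limit law for $\kappa=1/2$ and an expansion with an almost surely nonzero leading term for $\kappa>1/2$. The exponent can be arbitrarily small, even with two firms. This slowdown is avoidable. Under the same positivity and continuity conditions, a self-tuning rule that uses only a firm's own sales and critical fractile has error $O(\sqrt{\log\log t/t})$ almost surely. No rule improves on this order throughout the model class, even if it observes every firm's demand.**

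## I. INTRODUCTION

When customers respond to a stockout by visiting another seller, stocking decisions form a game. Its equilibria are studied in [2]–[5]. Zeinalzadeh, Alptekinoğlu and Arslan [1] asked whether firms that know nothing about their rivals can learn such an equilibrium. Each firm in their model orders up to the sample quantile of its own total demands at its critical fractile. Their main theorem gives almost sure convergence for two firms, without a rate. They left learning from sales alone as an open problem.

We strengthen their theorem in three ways.

1. We prove convergence for any number of firms, including the case in which all unmet customers switch. Under a continuity condition on the demand density, we find the exact exponent of convergence. We also describe the error in each of three regimes, two of them under a Hölder condition (Theorem 1).
2. For two firms with positive switching fractions and continuous positive densities, the exponent is $1/2$ for every demand distribution if and only if the product of the fractions is at most $1/4$. Within the hypotheses of [1] it can be arbitrarily close to zero (Proposition 3).
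3. Under the same continuity condition, a rule that needs only sales attains the almost sure order $\sqrt{\log\log t/t}$ in every regime, and this order is optimal (Theorem 2).

Several later works treat other learning rules. Rakhshan [7] studies maximum a posteriori learning by two firms that know the demand distributions. Jordan, Lin and Zhou [8] prove a mean square bound $O(\log^3T/T)$ for an adaptive gradient method in strongly monotone games, and apply it to a newsvendor game with lost sales. Monotonicity of certain competitive newsvendor games is established in [9]. We assume no monotonicity of the game, and inventory carries over. Unlike the bound in [8], our rates are asymptotic. We could not consult the dissertation [6], so our claim of novelty concerns the rates rather than the qualitative convergence statements. For a single decision maker, empirical quantiles of decision-dependent data are studied in [10], [11].

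A change of regime at an eigenvalue of $1/2$ is familiar from stochastic approximation [12], urn models [13] and least squares learning [14]. Our treatment of the linearized dynamics follows that literature, especially Zhang [12]. Two further steps are needed here. First, the sample quantile depends on the whole history, so we prove a Bahadur-type representation [15] that allows for feedback and carryover. Second, the slow-regime theorem of [12] does not assert that its limit is nonzero. We prove this by resampling future demand. The conclusion is in the spirit of Pemantle's nonconvergence theorem [16].

Our convergence argument adapts the sandwiching of [1] and the adaptive learning idea of [17]. The sales rule builds on the gradient rules of [18], [19]. Raising a gain until the state settles is an idea from adaptive control [20], and our weighted-norm analysis follows [21]. Iterated logarithm lower bounds appear in [22], [23].

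We use the following notation.

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | the $1$-norm and its induced matrix norm |
| $\le,\ \max,\ \limsup$ | taken componentwise for vectors |
| $\mathbb 1\{\cdot\},\ I$ | indicator, identity matrix |
| $t^J$ | $\exp(J\log t)$ |
| $\ell(t)$ | $\sqrt{\log\log t/t}$ |
| $\Rightarrow$, a.s. | convergence in distribution, almost surely |

## II. MODELS

### A. The Single-Period Model

There are $n\ge2$ firms. Firm $i$ raises its stock from $x_i\ge0$ to $y_i\ge x_i$ at unit cost $c_i$, and then receives first-choice demand $d_i\geq 0$. A fraction $\alpha_{ji}$ of firm $j$'s unmet first-choice demand moves to firm $i$. The total demand of firm $i$ is therefore
$$\bar d_i(y):=d_i+\sum_j\alpha_{ji}(d_j-y_j)^+ .$$
The firm earns $r_i$ per unit sold and pays $h_i$ per unit left over. We write $G_i(\xi,y):=P[\bar d_i(y)\le\xi]$.

### B. The Infinite-Horizon Model

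The interaction repeats in periods $t=1,2,\dots$, starting from deterministic $y_1\ge x_1\ge0$. Firm $i$ discounts profits by $\delta_i$. Let $\bar d_{i,t}(y)$ be the total demand formed from the period-$t$ demand vector $d_t$. Realized total demand, sales and next period's initial stock are
$$D_{i,t}:=\bar d_{i,t}(y_t),\qquad s_{i,t}:=\min\{y_{i,t},D_{i,t}\},\qquad x_{i,t+1}:=y_{i,t}-s_{i,t}.$$

*Assumption 1:* For all $i,j$:

1) $\alpha_{ji}\ge0$, $\alpha_{jj}=0$ and $\sum_k\alpha_{jk}\le1$.
2) $r_i>c_i\ge0$, $h_i\ge0$, $c_i+h_i>0$ and $\delta_i\in(0,1)$.
3) The vectors $d_t\in\mathbb R^n_+$ are iid, with a density that is positive on the open orthant.

For the rates, let $\mathcal I_i:=\{j:\alpha_{ji}>0\}$, and let $f_i$ be the joint density of $(d_i,(d_j)_{j\in\mathcal I_i})$.

*Assumption 2:* Each $f_i$ is continuous on its closed orthant and positive in the interior.

*Assumption 3:* Each $f_i$ is locally Hölder continuous on its closed orthant.

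The hypotheses of [1] imply Assumption 1. They also imply Assumption 2 when both switching fractions are positive. Assumption 3 is needed only for the last two parts of Theorem 1. Demands within a period may be dependent.

## III. EQUILIBRIUM STRATEGIES

### A. The Single-Period Case

Crediting leftover stock at its discounted purchase cost gives the payoff
$$\pi_i(y):=(r_i-c_i)y_i-(r_i+h_i-\delta_ic_i)E[(y_i-\bar d_i(y))^+],$$
as in [1, eq. (8)] and [5]. The best response $BR_i(y)$ is the solution $\xi$ of
$$G_i(\xi,y)=\gamma_i,\qquad \gamma_i:=\frac{r_i-c_i}{r_i+h_i-\delta_ic_i}\in(0,1).$$

The next result is of a standard kind [4]. Appendix A proves it under our assumptions, along with the other propositions.

*Proposition 1:* Under Assumption 1, $BR$ has a unique fixed point $y^*$, and all its components are positive.

The rates depend on the following quantities, with derivatives evaluated at $(y_i^*,y^*)$:
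$$\phi_i:=\partial_\xi G_i,\qquad J_{ij}:=-\frac{\partial_{y_j}G_i}{\phi_i},\qquad \eta_{i,t}:=\frac{\gamma_i-\mathbb 1\{\bar d_{i,t}(y^*)\le y_i^*\}}{\phi_i}.$$
Thus $J$ is the Jacobian of $BR$ at $y^*$, and the vectors $\eta_t$ are iid, bounded and centered. Put
$$\Lambda:=\operatorname{Cov}(\eta_t),\qquad \kappa:=\max\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }J\}.$$

*Proposition 2:* Under Assumptions 1 and 2:

1) $G_i$ is continuously differentiable near $(y_i^*,y^*)$, and $\phi_i>0$. Under Assumption 3 its gradient is Hölder continuous there.
2) $J_{ij}=-\alpha_{ji}p_{ij}$ with $p_{ij}\in(0,1)$ for $j\in\mathcal I_i$, and $J_{ij}=0$ otherwise.
3) $|J|<1$, $0\le\kappa<1$, and $\Lambda$ is positive definite.

The number $p_{ij}$ is the equilibrium probability that firm $j$ has unmet first-choice demand, given that firm $i$'s total demand exactly equals its stock.

### B. The Infinite-Horizon Case

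If $x_1\le y^*$, ordering up to $y^*$ is an equilibrium in pure Markov strategies, by the argument of [5]. Indeed, firm $i$'s discounted profit is at most $c_ix_{i,1}+E\sum_t\delta_i^{t-1}\pi_i(y_t)$, with equality when its stock is bounded. Its rivals stock $y_j^*$ in every period whatever it does, and stocking $y_i^*$ then maximizes every term.

## IV. LEARNING IN INFINITE-HORIZON INVENTORY COMPETITION

In both rules below, firm $i$ maintains a target $z_{i,t}$, with $z_{i,1}=y_{i,1}$, and stocks
$$y_{i,t}=\max\{x_{i,t},z_{i,t}\}.\tag{1}$$
We write $e_t:=y_t-y^*$ for the error of the actual inventory levels.

### A. Total Demand Observations

The rule of [1] is
$$z_{i,t+1}=\min\{\xi:F_{i,t}(\xi)\ge\gamma_i\},\qquad F_{i,t}(\xi):=\frac1t\sum_{k=1}^t\mathbb 1\{D_{i,k}\le\xi\}.\tag{2}$$
To state our main result, which is proved in Appendix B, define
$$V(L):=\int_0^L e^{s(J-I/2)}\Lambda\, e^{s(J-I/2)^\top}ds .$$

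**Theorem 1:** Let Assumption 1 hold, and let all firms use (1)–(2).

1) $y_t\to y^*$ a.s.

Suppose also that Assumption 2 holds.

2) Almost surely,
$$\limsup_{t\to\infty}\frac{\log|e_t|}{\log t}=-\min\{\tfrac12,\,1-\kappa\}.$$

3) If $\kappa<1/2$, then $\sqrt t\,e_t\Rightarrow\mathcal N(0,V(\infty))$, and $0<\limsup_t|e_t|/\ell(t)<\infty$ a.s.

Suppose further that Assumption 3 holds.

4) If $\kappa=1/2$, let $\nu$ be the largest size of a Jordan block of $J$ whose eigenvalue has real part $1/2$. Then $V_c:=\lim_{L\to\infty}L^{1-2\nu}V(L)$ exists and is nonzero, and
$$\frac{\sqrt t}{(\log t)^{\nu-1/2}}\,e_t\Rightarrow\mathcal N(0,V_c).$$

5) If $\kappa>1/2$, there are a constant $\varepsilon>0$ and a random vector $W$ such that
$$e_t=t^{J-I}W+O(t^{\kappa-1-\varepsilon})\quad\text{a.s.}$$
The vector $W$ lies in the sum of the generalized eigenspaces of $J$ whose eigenvalues have real part $\kappa$. Its law has no atoms. In particular, $W\ne0$ a.s.

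For two firms, $\kappa=\sqrt{J_{12}J_{21}}$. Part 5 then says that $t^{1-\kappa}e_t$ converges a.s. to a nonzero random multiple of $(\sqrt{|J_{12}|},-\sqrt{|J_{21}|})$. From some period on, one firm always overstocks and the other always understocks.

The following result shows which exponents occur.

*Proposition 3:* Let $n=2$. Fix $\alpha_{12},\alpha_{21}\in(0,1]$ and $\gamma_1,\gamma_2\in(0,1)$. Under Assumptions 1 and 2,
$$0<\kappa<\sqrt{\alpha_{12}\alpha_{21}}.$$
Every value in this interval is attained by a smooth positive demand density.

The infimum of the exponent over these demand distributions is therefore $\min\{1/2,1-\sqrt{\alpha_{12}\alpha_{21}}\}$. In particular, no single polynomial rate holds under all the instances allowed in [1].

### B. Sales Observations

Divide time into blocks $2^m\le t<2^{m+1}$, for $m\ge0$, and put $\ell_m:=\sqrt{2^{-m}\log(m+2)}$. Firm $i$ starts with gain $g_{i,0}=1$. During block $m$ it updates
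$$z_{i,t+1}=z_{i,t}+g_{i,m}2^{-m}\big(\gamma_i-\mathbb 1\{s_{i,t}<z_{i,t}\}\big).\tag{3}$$
At the end of the block, it raises its gain if its own target has moved too far:
$$g_{i,m+1}=g_{i,m}+\mathbb 1\Big\{\max_{2^m\le t\le2^{m+1}}|z_{i,t}-z_{i,2^m}|>g_{i,m}^2\,\ell_m\Big\}.\tag{4}$$
The firm needs only $\gamma_i$ and its own sales. It needs no horizon, demand bound or knowledge of $J$. The next theorem is proved in Appendix C.

**Theorem 2:** Let Assumption 1 hold.

1) If all firms use (1), (3) and (4), then $y_t\to y^*$ a.s. If Assumption 2 also holds, then a.s. all gains are eventually constant and $|e_t|=O(\ell(t))$.

2) Suppose the variables $\log d_{i,t}$ are iid $\mathcal N(\theta,1)$, so that Assumptions 2 and 3 hold. Consider any rule, not depending on $\theta$, in which $y_{t+1}$ is a measurable function of $d_1,\dots,d_t$ and an independent random seed. For Lebesgue-almost every $\theta$,
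$$\limsup_t\frac{|y_t-y^*(\theta)|}{\ell(t)}>0\quad\text{a.s.}$$

### C. An Illustrative Example

All three regimes occur with two identical firms and independent demands. Let $\alpha_{12}=\alpha_{21}=\alpha>0$. Let each demand have a smooth density $f$ that is positive on $(0,\infty)$ and proportional to its argument on $[0,1]$. Take the common fractile small enough that the common equilibrium level $y$ satisfies $y(1+1/\alpha)\le1$. This is possible because $y^*\le BR(0)$, which tends to $0$ with the fractile. Formula (5) below gives
$$\frac{p_{12}}{1-p_{12}}=\frac{\int_0^{y/\alpha}f(y-\alpha u)f(y+u)\,du}{f(y)\int_0^yf(u)\,du}=\frac{3\alpha+1}{3\alpha^2},
\qquad\text{so}\qquad
\kappa=\frac{3\alpha^2+\alpha}{3\alpha^2+3\alpha+1}.$$
The threshold is $\alpha=(1+\sqrt{13})/6\approx0.768$. The error of (2) has scale $t^{-1/2}$ below it, $\sqrt{\log t/t}$ at it, and $t^{\kappa-1}$ above it. At $\alpha=1$ the scale is $t^{-3/7}$.

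## V. CONCLUSIONS

The exponent of sample quantile learning is determined by the spectrum of the best-response Jacobian. When $\kappa>1/2$, the firms' past errors dominate the sampling error, and convergence is slower than $t^{-1/2}$ on almost every path. This loss comes from the rule: a self-tuning rule with strictly less information attains the optimal almost sure order. Finite-time versions of these results, and the best constant attainable without communication, are not addressed here.

## APPENDIX A: BEST RESPONSE FUNCTION

Fix $y\ge0$. The variable $\bar d_i(y)$ has no atoms. As a function of $d$, it maps the open orthant continuously onto $(0,\infty)$. Hence $G_i(\cdot,y)$ is continuous, vanishes at $0$, and is strictly increasing on $\mathbb R_+$. So $BR_i(y)$ is well defined and positive.

Since $\bar d_i$ is nonincreasing in $y$, so is $BR_i$. The bound $|\bar d_i(y)-\bar d_i(y')|\le\sum_j\alpha_{ji}|y_j-y_j'|$ passes to quantiles, so $BR_i$ satisfies it too.

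*Lemma 1:* If $0\le\underline y\le\overline y$, $BR(\overline y)\le\underline y$ and $\overline y\le BR(\underline y)$, then $\underline y=\overline y=BR(\underline y)$.

*Proof:* Let $q_i:=\sum_j\alpha_{ji}(\overline y_j-\underline y_j)$ and $\xi:=BR_i(\overline y)$. Then
$$\overline y_i-\underline y_i\le BR_i(\underline y)-\xi\le q_i.$$
The last inequality is strict if $q_i>0$. Indeed, the event $\{\bar d_i(\underline y)\le\xi+q_i\}$ contains the disjoint events
$$\{\bar d_i(\overline y)\le\xi\}\quad\text{and}\quad\{\xi<d_i<\xi+q_i,\ d_j<\underline y_j\text{ for all }j\ne i\}.$$
The first has probability $\gamma_i$. The second has positive probability because $\underline y\ge BR(\overline y)>0$.

On the other hand, $\sum_iq_i\le\sum_j(\overline y_j-\underline y_j)$ by Assumption 1. So none of the inequalities is strict, every $q_i$ is zero, and $\underline y=\overline y$. □

*Proof of Proposition 1:* Brouwer's theorem on $[0,BR(0)]$ gives a fixed point, which is positive because $BR$ is. For uniqueness, apply Lemma 1 to the componentwise minimum and maximum of two fixed points. □

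*Proof of Proposition 2:* For $w=(w_j)_{j\in\mathcal I_i}\ge0$, let $\sigma:=\sum_j\alpha_{ji}(w_j-y_j)^+$. Then
$$G_i(\xi,y)=\int\!\!\int_0^{(\xi-\sigma)^+}f_i(u,w)\,du\,dw,$$
where the outer integral is omitted if $\mathcal I_i$ is empty. For $(\xi,y)$ near $(y_i^*,y^*)$, only a fixed bounded set of $w$ contributes. The inner integral is uniformly Lipschitz in $(\xi,y)$. At each $(\xi,y)$ it is differentiable, except for $w$ in the null set where $\sigma=\xi$ or some $w_j=y_j$. Dominated convergence gives
$$\begin{aligned}\partial_\xi G_i&=\int_{\{\sigma<\xi\}} f_i(\xi-\sigma,w)\,dw,\\ \partial_{y_j}G_i&=\alpha_{ji}\int_{\{\sigma<\xi,\ w_j>y_j\}} f_i(\xi-\sigma,w)\,dw\qquad(j\in\mathcal I_i).\end{aligned}\tag{5}$$
A change of size $\epsilon$ in $(\xi,y)$ moves the faces of these bounded polyhedral domains by $O(\epsilon)$. It therefore changes the domains by sets of measure $O(\epsilon)$. The derivatives thus inherit continuity, or Hölder continuity, from $f_i$.

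The first integrand is positive on open subsets of both $\{w_j>y_j\}$ and $\{w_j<y_j\}$. This proves parts 1 and 2. Every column sum of $(|J_{ij}|)$ is then below $1$, so $|J|<1$ and $\kappa<1$. Since $J$ has trace zero, $\kappa\ge0$.

Finally, consider the vector $(\mathbb 1\{\bar d_i(y^*)\le y_i^*\})_i$. All its entries are $1$ when $d<y^*$. Only entry $i$ is $0$ when $d_i$ is slightly above $y_i^*$ and $d_j<y_j^*/2$ for $j\ne i$. These $n+1$ affinely independent values have positive probability, so $\Lambda$ is positive definite. □

*Proof of Proposition 3:* The bounds follow from $\kappa^2=\alpha_{12}\alpha_{21}p_{12}p_{21}$.

For attainment, start with the density $e^{-d_1-d_2}$ and its equilibrium $y^*$. Each set $\{d:\bar d_i(y^*)=y_i^*\}$ consists of an axis-parallel segment and a slanted segment. The four segments meet only at $y^*$ and cut the quadrant into four cells. Any positive density with the same cell probabilities has the same equilibrium. By (5), $p_{ij}/(1-p_{ij})$ is a fixed multiple of the ratio of the density's integrals along firm $i$'s slanted and axis-parallel segments.

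At the midpoint of any segment, we can add a smooth nonnegative bump that vanishes on the other segments, has arbitrarily small mass, and has an arbitrarily large integral along the chosen segment. We restore the cell probabilities by subtracting small multiples of fixed smooth bumps supported inside the cells. The density remains smooth and positive.

Doing this on both slanted segments sends $p_{12},p_{21}$ to $1$. Doing it on both axis-parallel segments sends them to $0$. Convex combinations of these densities preserve $y^*$ and change $\kappa$ continuously, so they give all intermediate values. □

## APPENDIX B: PROOF OF THEOREM 1

Below, $C$ denotes a deterministic constant and $K$ an a.s. finite random constant. Both may change from line to line. Constants in pathwise $O(\cdot)$ bounds may be random.

### A. Convergence

The first claim applies to any sequence of targets.

*Claim 1:* Let (1) hold. Suppose that a.s., for every rational $w\in\mathbb R^n_+$,
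$$\begin{aligned}&\text{if }y_t\ge w\text{ eventually, then }\limsup_t z_t\le BR(w);\\&\text{if }y_t\le w\text{ eventually, then }\liminf_t z_t\ge BR(w).\end{aligned}\tag{6}$$
Then a.s. $y_t\to y^*$, $z_t\to y^*$, and for all large $t$,
$$z_{i,t+1}\le y_{i,t+1}\le\max_{t-t^{1/4}\le s\le t}z_{i,s+1}.\tag{7}$$

*Proof:* We have $y_{i,t+1}\le\max\{z_{i,t+1}^+,\,y_{i,t}-d_{i,t}\}$. Iterating gives, for $s\le t$,
$$y_{i,t+1}\le\max\Big\{\max_{s\le k\le t}z_{i,k+1}^+,\ \ y_{i,s}-\sum_{k=s}^td_{i,k}\Big\}.\tag{8}$$
Since $\sum_kd_{i,k}=\infty$ a.s., it follows that $\overline y:=\limsup y_t\le\limsup z_t^+$. This is finite by (6) with $w=0$. Also $\underline y:=\liminf y_t\ge\liminf z_t$.

In (6), let $w$ increase to $\underline y$, keeping $w_j=0$ where $\underline y_j=0$. Then let $w$ decrease to $\overline y$. We obtain
$$BR(\overline y)\le\liminf z_t\le\underline y\le\overline y\le\limsup z_t^+\le BR(\underline y).$$
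Lemma 1 gives both limits.

Now take $s=\lceil t-t^{1/4}\rceil$ in (8). Hoeffding's inequality for the variables $\min\{d_{i,k},1\}$ and the Borel–Cantelli lemma show that $\sum_{k=s}^td_{i,k}\to\infty$ a.s. The stocks are bounded and the targets are eventually positive, so (7) follows. □

For rule (2), suppose that $y_t\ge w$ eventually. Then $D_{i,t}\le\bar d_{i,t}(w)$ eventually. The strong law, applied simultaneously to all rational $(\xi,w)$, gives $\liminf_tF_{i,t}(\xi)\ge G_i(\xi,w)$. The right side exceeds $\gamma_i$ when $\xi>BR_i(w)$. This proves the first line of (6), and the second is symmetric. Part 1 follows.

### B. Linearization

Assumption 2 is in force from here on. Put $\bar\kappa:=\max\{\kappa,1/2\}$ and fix $a,b$ with $\bar\kappa/2<a<b<1/2$. Define
$$S_t:=\sum_{k\le t}e_k,\qquad A_t:=\sum_{k\le t}|e_k|,\qquad M_t:=\sum_{k\le t}\eta_k,$$
and, for $u,v\in\mathbb R^n$,
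$$\Psi_i(u,v):=\frac{G_i(y_i^*+u_i,\,y^*+v)-\gamma_i}{\phi_i}-u_i+(Jv)_i .$$
The map $\Psi$ is $C^1$ near the origin. Its value and derivative vanish there.

*Claim 2:* Almost surely,
$$t\,e_{t+1}=JS_t+M_t+R_t,\qquad R_t=\rho_t-\sum_{k\le t}\Psi(e_{t+1},e_k),\tag{9}$$
where
$$|\rho_t|=O\big(t^{-a}(t|e_{t+1}|+A_t)+t^a\log t\big).\tag{10}$$
Moreover, for every $\epsilon>0$ and all large $t$,
$$|R_t|\le\epsilon(A_t+|M_t|)+t^b.\tag{11}$$

*Proof:* Equation (9) is an identity if we define
$$\rho_{i,t}:=\phi_i^{-1}\sum_{k\le t}\big(G_i(y_{i,t+1},y_k)-\gamma_i\big)-M_{i,t}.$$

We first show that the actual stock is an approximate sample quantile. Let $t$ be large. If $\xi<y_{i,t+1}$, then (7) gives an $s\in[t-t^{1/4},t]$ with $F_{i,s}(\xi)<\gamma_i$. Therefore
$$tF_{i,t}(\xi)\le t\gamma_i+t^{1/4}\ \ \text{for }\xi<y_{i,t+1},\qquad tF_{i,t}(\xi)\ge t\gamma_i\ \ \text{for }\xi\ge y_{i,t+1}.\tag{12}$$

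For fixed $i$ and $\xi$, consider the martingale
$$Z_t(\xi):=\sum_{k\le t}\big(\mathbb 1\{D_{i,k}\le\xi\}-G_i(\xi,y_k)+\phi_i\eta_{i,k}\big).$$
Its $k$th increment is the conditionally centered version of
$$\mathbb 1\{D_{i,k}\le\xi\}-\mathbb 1\{\bar d_{i,k}(y^*)\le y_i^*\}.$$
These indicators differ only if $|\bar d_{i,k}(y^*)-y_i^*|\le|\xi-y_i^*|+|e_k|$. Since $G_i(\cdot,y^*)$ is differentiable at $y_i^*$, the conditional variances sum to at most
$$v_t(\xi):=C(t|\xi-y_i^*|+A_t).$$
The increments are bounded by $2$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\exp(\lambda Z_t(\xi)-\lambda^2v_t(\xi))$ has mean at most $1$ for $|\lambda|\le1/2$. Taking $\lambda=\pm t^{-a}$, we find for large $t$ that
$$|Z_t(\xi)|\le t^{-a}v_t(\xi)+4t^a\log t\tag{13}$$
except with probability $2t^{-4}$. By Borel–Cantelli, a.s. for all large $t$, (13) holds at every grid point $\xi=y_i^*+j/t$ with integer $|j|\le t$.

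Choose adjacent grid points $\xi^-<y_{i,t+1}\le\xi^+$. Apply (12) and (13) at these points to the identity
$$\sum_{k\le t}\big(G_i(\xi,y_k)-\gamma_i\big)-\phi_iM_{i,t}=t\big(F_{i,t}(\xi)-\gamma_i\big)-Z_t(\xi).$$
This bounds the left side from above at $\xi^-$ and from below at $\xi^+$. The left side is nondecreasing in $\xi$. It changes by $O(1)$ between the two points, because $y_k\to y^*$ and so all but finitely many summands change by at most $C/t$. As $a>1/4$, (10) follows.

The properties of $\Psi$ and the convergence $e_t\to0$ now give, for every $\epsilon\in(0,1/2)$ and all large $t$,
$$|R_t|\le\epsilon(t|e_{t+1}|+A_t)+t^b/2.$$
Here the finitely many early summands in (9) contribute $O(1)$. By (9), $t|e_{t+1}|\le A_t+|M_t|+|R_t|$. Substituting and rearranging gives (11) with $4\epsilon$ in place of $\epsilon$. □

Set $H_t:=M_t+R_t$. Then (9) reads $S_{t+1}=(I+J/t)S_t+H_t/t$. For $t\ge k$ define
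$$\Phi(t,k):=\prod_{j=k}^{t-1}(I+J/j),\qquad \Phi(k,t):=\Phi(t,k)^{-1}.$$
Because $|J|<1$, the matrices $\log(I+J/j)-J\log(1+1/j)$ are well defined. They commute and are $O(j^{-2})$. Summing their tails shows that
$$\Phi(t,k)=(t/k)^JQ_tQ_k^{-1},\qquad Q_t=I+O(1/t),\tag{14}$$
where the $Q_t$ are invertible and commute with $J$ and with each other. In particular, $|\Phi(t,k)|\le C(t/k)^\mu$ for $t\ge k$ and any fixed $\mu>\kappa$. Solving the recursion gives, for $t\ge N$,
$$S_t=\Phi(t,N)S_N+\sum_{k=N}^{t-1}\Phi(t,k+1)H_k/k.\tag{15}$$
We also have
$$J\Phi(t,k+1)/k=\Phi(t,k)-\Phi(t,k+1).\tag{16}$$
Inserting (15) with $N=1$ into (9) and summing by parts yields $t\,e_{t+1}=X_t+\mathcal E_t$, where
$$X_t:=\sum_{k\le t}\Phi(t,k)\eta_k,\qquad \mathcal E_t:=J\Phi(t,1)e_1+R_t+J\sum_{k<t}\Phi(t,k+1)R_k/k.\tag{17}$$

### C. Almost Sure Bounds

*Claim 3:* For every $\mu>\kappa$, a.s. for all $t$,
$$A_t\le Kt^\mu\Big(1+\sum_{k<t}k^{-\mu-1}(|M_k|+k^b)\Big).\tag{18}$$

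*Proof:* Choose $\mu'\in(\kappa,\mu)$, and put $B_t:=|e_1|+\sum_{k<t}k^{-\mu'-1}|H_k|$. By (15), $|S_t|\le Ct^{\mu'}B_t$. Since $\mu'>0$, (9) gives
$$A_t\le|e_1|+\sum_{k<t}(|S_k|+|H_k|)/k\le Ct^{\mu'}B_t.$$
Apply (11) with $\epsilon$ sufficiently small. For all large $t$,
$$B_{t+1}\le\Big(1+\frac{\mu-\mu'}t\Big)B_t+t^{-\mu'-1}(2|M_t|+t^b).$$
Iterating proves (18). □

By the law of the iterated logarithm, $0<\limsup_t|M_t|/(t\ell(t))<\infty$ a.s. For $\mu>\bar\kappa$, the sum in (18) is therefore bounded. Together with (9) and (11), this gives
$$A_t=O(t^\mu),\qquad e_t=O(t^{\mu-1})\qquad\text{for every }\mu>\bar\kappa.\tag{19}$$
Using $\mu=2a$ in (10), we obtain
$$\rho_t=o(t^b).\tag{20}$$
If $\kappa<1/2$, taking $\mu\in(\max\{\kappa,b\},1/2)$ in (18) gives $A_t=O(t\ell(t))$. Hence $e_t=O(\ell(t))$.

Conversely, suppose that $e_t=o(\ell(t))$ on some path. Then $A_t=o(t\ell(t))$, and (9) and (11) force $M_t=o(t\ell(t))$. Such paths have probability zero.

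This proves the almost sure statement in part 3. It also proves part 2, except for the lower bound when $\kappa>1/2$.

Under Assumption 3, $|\Psi(u,v)|\le C(|u|+|v|)^{1+\vartheta}$ near the origin, for some $\vartheta\in(0,1]$. By (19) and (20), $R_t=O(t^b+t^{\mu-\vartheta(1-\mu)})$ for $\mu\in(\bar\kappa,1)$. Choosing $\mu$ close to $\bar\kappa$ gives a deterministic $\varepsilon_0>0$ with
$$R_t=O(t^{\bar\kappa-\varepsilon_0}).\tag{21}$$

### D. The Normal Limits

Let $\kappa<1/2$, and fix $\mu\in(\max\{\kappa,b\},1/2)$. By (18), $A_t+|M_t|\le KT_t$, where
$$T_t:=|M_t|+t^\mu\Big(1+\sum_{k<t}k^{-\mu-1}|M_k|\Big),\qquad E[T_t]\le C\sqrt t.$$
For each $\epsilon>0$, (11) and (17) give
$$|\mathcal E_t|\le K_\epsilon t^\mu+\epsilon K\Big(T_t+t^\mu\sum_{k<t}k^{-\mu-1}T_k\Big),$$
where $K_\epsilon$ is a.s. finite and $K$ does not depend on $\epsilon$. The bracket has mean $O(\sqrt t)$. Thus $\mathcal E_t/\sqrt t\to0$ in probability.

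The summands of $X_t/\sqrt t$ are independent, centered and uniformly $O(t^{\mu-1/2})$. By (14) and dominated convergence,
$$t^{-1}\operatorname{Cov}(X_t)\to\int_0^1u^{-J}\Lambda(u^{-J})^\top du=V(\infty).$$
The Lindeberg theorem completes part 3.

Now let $\kappa=1/2$ and let Assumption 3 hold. For $k\le t$ and $t\ge2$,
$$|\Phi(t,k)|\le C\sqrt{t/k}\,(\log t)^{\nu-1}.$$
By (21), $\mathcal E_t=O(\sqrt t(\log t)^{\nu-1})$. Each summand of $X_t$ obeys the same bound with a deterministic constant. Both are negligible on the scale $\sqrt t(\log t)^{\nu-1/2}$.

Use (14) and compare the covariance sum with an integral. The error in the $k$th term is $O(k^{-2}(\log t)^{2\nu-2})$, so
$$t^{-1}\operatorname{Cov}(X_t)=V(\log t)+O((\log t)^{2\nu-2}).$$
The Jordan form gives
$$e^{s(J-I/2)}=s^{\nu-1}\Big(\sum_\omega e^{\mathrm i\omega s}C_\omega+o(1)\Big),$$
for a nonempty finite set of distinct real $\omega$ and nonzero matrices $C_\omega$. Cross terms with different frequencies contribute $o(L^{2\nu-1})$ to $V(L)$. Hence
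$$V_c=\frac1{2\nu-1}\sum_\omega C_\omega\Lambda C_\omega^*,$$
which is nonzero because $\Lambda$ is positive definite. The Lindeberg theorem gives part 4.

### E. The Slow Regime

Let $\kappa>1/2$. Let $\Pi$ be the real spectral projection of $J$ associated with the eigenvalues of real part $\kappa$. Choose $\mu_0\in[1/2,\kappa)$ at least as large as the real parts of all other eigenvalues.

For $\mu\in(\mu_0,\kappa)$, pick $\mu_0<\mu_-<\mu<\mu_+<\kappa$. By (14),
$$|\Phi(t,k)(I-\Pi)|\le C(t/k)^{\mu_-}\ \ (k\le t),\qquad |\Phi(t,k)\Pi|\le C(t/k)^{\mu_+}\ \ (k\ge t).\tag{22}$$
Consequently,
$$\sum_{k<t}|\Phi(t,k+1)(I-\Pi)|\,k^{\mu-1}+\sum_{k\ge t}|\Phi(t,k+1)\Pi|\,k^{\mu-1}\le Ct^\mu.\tag{23}$$

Under Assumption 3, (21) lets us choose $\mu\in(\mu_0,\kappa)$ with $H_t=O(t^\mu)$. The series
$$W_0:=\Pi e_1+\sum_{k\ge1}\Phi(1,k+1)\Pi H_k/k$$
then converges. By (15), (22) and (23), $S_t=\Phi(t,1)W_0+O(t^\mu)$. Equations (9) and (14) now give
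$$e_t=t^{J-I}W+O(t^{\mu-1}),\qquad W:=JQ_1^{-1}W_0.\tag{24}$$

It remains to exclude faster convergence. The next claim does not use Assumption 3. For an integer $N$, let $e_t'$ be a copy of the process driven by the same demands through period $N$ and by independent demands afterwards.

*Claim 4:* For $\mu\in(\mu_0,\kappa)$, the event $\mathcal A_N:=\{\sup_tt^{1-\mu}|e_t-e_t'|<\infty\}$ satisfies $P[\mathcal A_N]\to0$ as $N\to\infty$.

*Proof:* Write $\Delta$ for the difference between the two copies. Then $\Delta e_k=0$ for $k\le N+1$, and $\Delta S_N=\Delta M_N=0$. Constants $C$ below do not depend on $N$.

Let $\mathcal G_N$ be the event that both copies satisfy
$$|\rho_t|\le t^b\ \text{ for all }t\ge N,\qquad |e_k|\le k^{-(1-\kappa)/2}\ \text{ for all }k\ge N^b.$$
By (19) and (20), $P[\mathcal G_N]\to1$.

On $\mathcal G_N$, consider $\Psi(e_{t+1},e_k)-\Psi(e'_{t+1},e'_k)$ for $t\ge N$. If $k<N^b$, then $e_k=e_k'$, and this difference is bounded by $C$. If $k\ge N^b$, it is bounded by $\epsilon_N(|\Delta e_{t+1}|+|\Delta e_k|)$. Here $\epsilon_N\to0$ is deterministic, because the derivative of $\Psi$ is continuous and vanishes at the origin. Thus, for $t\ge N$,
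$$|\Delta R_t|\le\epsilon_N\Big(t|\Delta e_{t+1}|+\sum_{k\le t}|\Delta e_k|\Big)+Ct^b.\tag{25}$$

For a sequence $u$, define
$$\|u\|_N:=\sup_{t\ge N}\frac{|u_t|}{\sqrt N\,(t/N)^\mu}.$$
Doob's inequality on the intervals $[2^jN,2^{j+1}N]$ gives
$$E\|\Delta M\|_N\le C\sum_{j\ge0}2^{j(1/2-\mu)}\le C.\tag{26}$$

Work on $\mathcal A_N\cap\mathcal G_N$, where $\Theta:=\|(t\,\Delta e_{t+1})_t\|_N$ is finite. We have $\sum_{k\le t}|\Delta e_k|\le C\Theta\sqrt N(t/N)^\mu$. So (25) gives
$$\|\Delta R\|_N\le C(\epsilon_N\Theta+N^{b-1/2}).\tag{27}$$
Also $\Delta S_T=O(T^\mu)$, so (22) shows that $\Phi(t,T)\Pi\Delta S_T\to0$ as $T\to\infty$. We may therefore solve (15) forward for one spectral component and backward for the other. For $t\ge N$,
$$\Delta S_t=\sum_{k=N}^{t-1}\Phi(t,k+1)(I-\Pi)\frac{\Delta H_k}k-\sum_{k\ge t}\Phi(t,k+1)\Pi\frac{\Delta H_k}k.\tag{28}$$
By (9), (23) and (28), $\Theta\le C(\|\Delta M\|_N+\|\Delta R\|_N)$. Substitute this into (27). For large $N$ the term in $\|\Delta R\|_N$ can be absorbed on the left, giving
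$$\|\Delta R\|_N\le C\zeta_N,\qquad \zeta_N:=\epsilon_N\|\Delta M\|_N+N^{b-1/2}.$$
By (26), $\zeta_N\to0$ in probability.

Now set $t=N$ in (28), where the left side is zero. Multiply by $J$ and use (16) to sum the $\Delta M$ terms by parts. The boundary term vanishes by (22) and (26). Bounding the $\Delta R$ terms by (23), we find that
$$Y_N:=N^{-1/2}\sum_{k>N}\Phi(N,k)\Pi\,\Delta\eta_k$$
satisfies $|Y_N|\le C\zeta_N$ on $\mathcal A_N\cap\mathcal G_N$.

On the whole probability space, $Y_N$ is an $L^2$-convergent sum of independent centered vectors, each bounded by $C/\sqrt N$. By (14), (22) and the Lindeberg theorem, it converges in distribution to a centered normal vector with covariance
$$2\int_1^\infty u^{-J}\Pi\Lambda\Pi^\top(u^{-J})^\top du\ne0.$$
This limit has no atom at zero. Hence
$$P[\mathcal A_N]\le P[\mathcal G_N^c]+P[|Y_N|\le C\zeta_N]\to0.\qquad\square$$

Let $\mathcal B$ be an event determined by the first copy, and $\mathcal B'$ the same event for the second. The copies are conditionally iid given $d_1,\dots,d_N$. Jensen's inequality gives
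$$P[\mathcal B\cap\mathcal B']=E\big[P[\mathcal B\mid d_1,\dots,d_N]^2\big]\ge P[\mathcal B]^2.$$
So $P[\mathcal B]=0$ whenever $\mathcal B\cap\mathcal B'\subset\mathcal A_N$ up to null sets for every $N$.

This applies to $\mathcal B=\{e_t=O(t^{\mu-1})\}$. Letting $\mu\uparrow\kappa$ along a sequence completes part 2. Under Assumption 3 it also applies, by (24), to $\mathcal B=\{W=w\}$ for each fixed $w$. This completes part 5. □

## APPENDIX C: PROOF OF THEOREM 2

### A. Convergence

Since $y_{i,t}\ge z_{i,t}$, the events $\{s_{i,t}<z_{i,t}\}$ and $\{D_{i,t}<z_{i,t}\}$ coincide. Thus (3) reads
$$z_{i,t+1}=z_{i,t}+\tau_{i,t}\big(\gamma_i-G_i(z_{i,t},y_t)+\chi_{i,t}\big).\tag{29}$$
The $\chi_{i,t}$ are martingale differences bounded by $1$, and the steps $\tau_{i,t}=g_{i,m}2^{-m}$ are predictable. Since $1\le g_{i,m}\le m+1$,
$$1/t\le\tau_{i,t}\le2(1+\log_2t)/t.$$
Hence $\sum_t\tau_{i,t}=\infty$, and $\sum_t\tau_{i,t}\chi_{i,t}$ converges a.s.

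Suppose that $y_t\ge w$ eventually, and let $\xi>BR_i(w)$. For large $t$, whenever $z_{i,t}\ge\xi$ we have
$$\gamma_i-G_i(z_{i,t},y_t)\le\gamma_i-G_i(\xi,w)<0.$$
So $z_{i,t}<\xi$ infinitely often. For large $t$, let $s$ be the last such time before $t$. Then
$$z_{i,t}\le\xi+\tau_{i,s}+\Big|\sum_{s<k<t}\tau_{i,k}\chi_{i,k}\Big|,$$
and therefore $\limsup_t z_{i,t}\le\xi$. The other line of (6) is symmetric. Claim 1 gives $y_t,z_t\to y^*$.

Put $u_t:=z_t-y^*$. By (7) and the bound on the steps,
$$e_t-u_t=O(t^{-3/4}\log t).\tag{30}$$

### B. The Rate

Suppose that firm $i$'s gain is bounded, and hence eventually constant. By (4), its target moves by $O(\ell_m)$ in block $m$. Since $u_{i,t}\to0$ and $\sum_{k\ge m}\ell_k=O(\ell_m)$,
$$|u_{i,t}|=O(\ell_m)\qquad(2^m\le t\le2^{m+1}).\tag{31}$$
In view of (30), it suffices to prove that all gains are a.s. bounded.

The maximal Azuma inequality shows that
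$$\max_{2^m\le t<2^{m+1}}\Big|\sum_{k=2^m}^t\chi_{i,k}\Big|\le2^{m+1}\ell_m\tag{32}$$
fails with probability at most $2(m+2)^{-2}$. So a.s. it holds for all large $m$. Fix a path on which this and the preceding conclusions hold. Suppose that the set $\mathcal S$ of firms with unbounded gains is nonempty. Then $\bar g_m:=\max_ig_{i,m}\to\infty$.

The matrix $-J$ is nonnegative and $|J|<1$. Let $\mathbf 1$ be the all-ones vector and $v:=\sum_{k\ge0}(-J)^k\mathbf 1$. Then $v\ge\mathbf 1$ and $-Jv=v-\mathbf 1$. So $J$ is a strict contraction in the norm $\|x\|_v:=\max_i|x_i|/v_i$. By (30) and the properties of $\Psi$, there is $\beta\in(0,1)$ such that, throughout every sufficiently late block $m$,
$$\|Je_t-\Psi(u_t,e_t)\|_v\le\beta\|u_t\|_v+\ell_m.\tag{33}$$

In such a block, put $\lambda_i:=\phi_ig_{i,m}2^{-m}\in(0,1)$. Define the filtered noise by
$$w_{i,2^m}=0,\qquad w_{i,t+1}=(1-\lambda_i)w_{i,t}+g_{i,m}2^{-m}\chi_{i,t}.$$
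Summation by parts and (32) give $|w_{i,t}|\le4g_{i,m}\ell_m$. By (29),
$$u_{i,t+1}-w_{i,t+1}=(1-\lambda_i)(u_{i,t}-w_{i,t})+\lambda_i\big(Je_t-\Psi(u_t,e_t)\big)_i.\tag{34}$$

Let $U_t:=\max_{i\in\mathcal S}|u_{i,t}-w_{i,t}|/v_i$. Applying (31) to the firms outside $\mathcal S$ gives $\|u_t\|_v\le U_t+K\bar g_m\ell_m$. The right side of (33) is therefore at most $\beta U_t+(1-\beta)q_m$, where $q_m:=K'\bar g_m\ell_m$ and $K'$ does not depend on $m$. By (34),
$$(U_{t+1}-q_m)^+\le\Big(1-(1-\beta)\min_{i\in\mathcal S}\lambda_i\Big)(U_t-q_m)^+.\tag{35}$$
The product of these factors over the block is at most $\exp(-(1-\beta)\min_{i\in\mathcal S}\phi_ig_{i,m})$, which is eventually below $1/2$. Writing $\hat u_m:=\max_{i\in\mathcal S}|u_{i,2^m}|/v_i$, we obtain
$$\hat u_{m+1}\le\hat u_m/2+K\bar g_m\ell_m.$$
Since $\bar g_{m+1}\ell_{m+1}\ge\bar g_m\ell_m/\sqrt2$, it follows that $\hat u_m=O(\bar g_m\ell_m)$.

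By (31), (35) and the bound on $w_{i,t}$, every firm's target moves by at most $K\bar g_m\ell_m$ within block $m$. This is eventually less than $\bar g_m^2\ell_m$. From then on, a firm holding the largest gain does not raise it. The other gains are integers and rise by at most one, so $\bar g_{m+1}=\bar g_m$. This contradicts $\bar g_m\to\infty$ and proves part 1.

### C. The Lower Bound

Scaling all demands scales the equilibrium, so $y^*(\theta)=e^\theta y^*(0)$. Define $\hat\theta_t:=\log(y_{1,t+1}/y_1^*(0))$, with $\hat\theta_t:=0$ if the stock is zero. If $|y_t-y^*(\theta)|=o(\ell(t))$, then $|\hat\theta_t-\theta|=o(\ell(t))$. We rule out the latter.

Give $\theta$ a standard normal prior. Let $t_m:=100^m$, and let $\mathcal F_m$ be generated by the seed and $d_1,\dots,d_{t_m}$. Given $\mathcal F_m$, the parameter is normal with some mean $\theta_m$ and variance $\sigma_m^2=1/(1+nt_m)$. The next posterior mean $\theta_{m+1}$ is conditionally normal with variance $\sigma_m^2-\sigma_{m+1}^2\ge\sigma_m^2/4$.

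Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. So for large $m$,
$$P\Big[|\theta_{m+1}-\hat\theta_{t_m}|\ge\tfrac12\sigma_m\sqrt{\log m}\ \Big|\ \mathcal F_m\Big]\ge P\big[|\mathcal N(0,1)|\ge\sqrt{\log m}\big]\ge\frac1m.$$
By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often a.s.

Also $\theta-\theta_{m+1}\sim\mathcal N(0,\sigma_{m+1}^2)$. The ordinary Borel–Cantelli lemma gives, a.s. for all large $m$,
$$|\theta-\theta_{m+1}|\le2\sigma_{m+1}\sqrt{\log m}\le\tfrac14\sigma_m\sqrt{\log m}.$$
Hence $|\hat\theta_{t_m}-\theta|\ge\frac14\sigma_m\sqrt{\log m}$ infinitely often. Since $\sigma_m\sqrt{\log m}\sim\ell(t_m)/\sqrt n$, we have $\limsup_t|\hat\theta_t-\theta|/\ell(t)>0$ a.s. under the joint law. Fubini's theorem gives the same conclusion for almost every fixed $\theta$. □
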